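# Frequency Runaway in Singular Port-Hamiltonian Systems: A Sharp Damping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular port-Hamiltonian systems behave passively away from an ellipsoid and can supply sustained power only after reaching it. Finite-time arrival is known for invertible input matrices and static, strictly passive loads. We determine how far this result extends to inductive loads. Consider an isotropic source with $n\ge2$ ports, a constant interconnection matrix, and damping $r$. Each port feeds the same strictly positive real load, of impedance $L(s+\alpha)+O(1/s)$. We prove that almost every trajectory reaches the ellipsoid if and only if $2r<5\alpha$. Otherwise, an open set of trajectories never reaches it: the current decays like $e^{-\alpha t}$ while the speed of the state grows like $e^{\alpha t}$. For large damping, such runaway also occurs with unbalanced RL loads and arbitrary constant source matrices, the input matrix being invertible. In the planar isotropic case with $2r>5\alpha$, every regularization confined to a layer of width $1/M$ slips on the order of $\sqrt M$ cycles from an open set of initial states.

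## I. Introduction

Sandberg, Hassan, and Wu [1] recently introduced port-Hamiltonian systems whose input gain is singular on an ellipsoid $\mathcal S$. They sought to explain how the seemingly passive inverter controller of [2] can act as a power source. Their systems obey a passivity inequality off $\mathcal S$ and supply energy through a sliding mode on $\mathcal S$. This circumvents the dissipation obstacle [3], provided that the state actually arrives at $\mathcal S$.

Arrival is proved in [1, Prop. 3] for an invertible input matrix and a static, strictly passive load. Dynamic loads are left open, and a simulation in [1, Example 3] suggests that more damping improves their behavior. We show that arrival already fails for a resistor in series with an inductor, and that *more damping makes the failure robust*. The state approaches $\mathcal S$ while rotating ever faster, and the inductor blocks the current. These are unique classical solutions, so no convention on $\mathcal S$ can remove them.

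Singularities of this type are related to impasse points in circuits [4], and we use the customary desingularizing change of time; see, e.g., [5]. We also borrow normal forms and formal slow manifolds [6], density arguments for almost-everywhere statements [7], and Ważewski's retract principle [8]. A different limitation of passivity in inverter models, concerning small-signal certificates, appears in [9]. To our knowledge, the runaway and its threshold have not been described before.

We make three contributions:

1. *An explicit counterexample:* For isotropic sources and balanced RL loads, polynomial inequalities and an energy bound identify trajectories that never reach $\mathcal S$.
2. *A sharp threshold:* For isotropic sources with constant matrices and $n\ge2$, and for every balanced, strictly proper, strictly positive real load, arrival holds almost everywhere exactly when $2r<5\alpha$. At least one runaway trajectory exists for every $r>0$.
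3. *Persistence:* At large damping, runaway survives anisotropy of the source and of an RL load. In the planar isotropic case, it yields lower bounds for all boundary-layer regularizations.

Section II sets up the model, and Section III proves the threshold. Section IV treats unbalanced and regularized systems. Sections V and VI give examples and conclusions.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $i$ for the load current, and $j$ for the imaginary unit. The relation $f\sim h$ means $f/h\to1$, and $f\asymp h$ means that $f/h$ lies between positive constants. Positive constants $c,C$ may change between occurrences. A null set has Lebesgue measure zero.

## II. Singular Systems and Inductive Loads

This section recalls the source model and specifies the loads.

### A. Singular Port-Hamiltonian Systems

The systems of [1] have the form
$$
\dot x=[\bar J-\sigma R]Qx+\sigma^{-1}\bar Bu,\qquad y=\bar B^\top Qx, \tag{SpH}
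$$
where $\sigma=\frac12(x^\top Qx-1)$ and $\mathcal S=\{\sigma=0\}$. Throughout, the matrices are constant, $Q,R\succ0$, $\bar J=-\bar J^\top$, and $\bar B\in\mathbb R^{n\times n}$ is invertible. The load current is $i=-u$. Off $\mathcal S$, the Hamiltonian $H=\sigma^2/2$ satisfies
$$
\dot H=-\sigma^2x^\top QRQx-y^\top i. \tag{1}
$$

A *trajectory* is a maximal classical solution of the closed loop in $\{\sigma\ne0\}$. Our loads have positive definite quadratic storage functions $V$, and $E=H+V$ is nonincreasing. Hence trajectories are bounded, and so is $\dot H$. A trajectory with finite lifetime therefore has $\sigma\to0$, and we say that it *reaches* $\mathcal S$. By (1), any other trajectory delivers at most the energy $H(x(0))$.

A trajectory *runs away* if it never reaches $\mathcal S$, has $\sigma>0$, and satisfies $|\dot x|\to\infty$ while $\sigma$ and the load state tend to zero.

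### B. A Class of Inductive Loads

Until Section IV, the source is *isotropic*:
$$
Q=\bar B=I,\qquad R=rI,\quad r>0,\qquad \bar J=J .
$$
The load is *balanced*: $i=K(s)y$ for a nonzero scalar rational function $K$. We assume that $K$ is strictly proper and strictly positive real, that is, $K(s-\epsilon)$ is positive real for some $\epsilon>0$. Then $1/K(s-\epsilon)$ is positive real too, so
$$
1/K(s)=L\,[\,s+\alpha+G(s)\,],\qquad L,\alpha>0,
$$
with $G$ stable and strictly proper. A series RL load has $G=0$ and resistance $\alpha L$. A minimal realization gives the closed loop
$$
\dot x=Jx-r\sigma x-\frac i\sigma,\qquad
\frac{di}{dt}=\frac xL-\alpha i-v,\qquad
\dot z=A_zz+B_zi, \tag{2}
$$
where $v=C_zz$ and $A_z$ is Hurwitz. The Kalman–Yakubovich–Popov lemma [10, Lemma 6.3] provides a positive definite quadratic $V(i,z)$ with $\dot V\le x^\top i-cV$. Thus
$$
\dot E\le-r\sigma^2|x|^2-cV. \tag{3}
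$$

Put $\eta=|\sigma|+|i|+|z|$. The set $\mathcal S_0=\{\eta=0\}$ describes a running source at the instant when a discharged load is connected. Since $E\asymp\eta^2$, we have $\eta(t)\le C\eta_0$, where $\eta_0=\eta(0)$.

**Lemma 1.** *A trajectory of (2) that never reaches $\mathcal S$ converges to $\mathcal S_0$ or to the origin. The latter occurs only for a null set of initial states.*

*Proof.* By (3), $(i,z)$ is square integrable. Its derivative is bounded, so it tends to zero. Since $E$ converges, so do $H$ and $\sigma$. Integrability of $\sigma^2|x|^2$ then forces $\sigma\to0$ or $x\to0$.

The linearization at the origin has $\dot x=(J+\frac r2I)x+2i$. Along it, the indefinite form $V-|x|^2/4$ has derivative at most $-cV-r|x|^2/4$. The origin is therefore a hyperbolic saddle, and its stable manifold is null. ∎

## III. Frequency Runaway under Feedback Interconnection

For intuition, freeze $\sigma>0$. The source is then a capacitance $\sigma$, which resonates with the inductance at frequency $(L\sigma)^{-1/2}$. A circular oscillation of unit voltage has $x^\top i=0$ and $L|i|^2=\sigma$. Its losses are proportional to its stored energy, which is therefore never exhausted. To measure the deviation from this motion, define
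$$
N=L|i|^2,\quad p=\sqrt L\,x^\top i,\quad W=N+\sigma^2,\quad Z=\sigma-N+jp,\quad w=Z/N.
$$
Any condition on $w$ includes $i\neq0$. Note that $|w|<1$ implies $\sigma>0$.

In the proofs of this section we take $L=1$. This is achieved by using $t/\sqrt L$, $\sqrt L\,i$, and $\sqrt L\,z$ as variables, which multiplies $J,r,\alpha,A_z,B_z,C_z$ by $\sqrt L$. We also write $f'=\sigma\dot f$, the derivative with respect to $\tau=\int dt/\sigma$. With
$$
m=i^\top v,\qquad g=1-x^\top v+i^\top Jx,
$$
and $|x|^2=1+2\sigma$, equation (2) gives the exact identities
$$
\begin{aligned}
\sigma'&=-p-r|x|^2\sigma^2,\\
p'&=g\sigma-W+3\sigma^2-(\alpha+r\sigma)\sigma p,\\
W'&=-2\sigma\,(m+\alpha N+r|x|^2\sigma^2).
\end{aligned} \tag{4}
$$

### A. Series RL Loads

For the simplest inductive load, failure can be certified by hand. Let $P=J+\frac25rI$ and
$$
\psi=L\,i^\top Px,\qquad \Phi=2\sigma N-p^2-\sigma^2(1+\psi).
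$$

**Proposition 1.** *Consider (2) with $G=0$ and $2r>5\alpha$. Suppose that initially $\sigma>0$, $\Phi>0$, and*
$$
(2r+\|J\|)\,\|P\|\sqrt{LW(1+2\sqrt W)}\le\tfrac25(2r-5\alpha). \tag{5}
$$
*Then the trajectory never reaches $\mathcal S$ and converges to $\mathcal S_0$.*

*Proof.* Here $m=0$, so $W$ is nonincreasing and (5) persists. Put
$$
\kappa=i^\top Jx,\qquad \Phi_0=2\sigma N-p^2-\sigma^2,\qquad d=2r+\alpha+5r\sigma.
$$
From (4) and $\dot\kappa=i^\top J^2x-(\alpha+r\sigma)\kappa$,
$$
\begin{aligned}
\dot\Phi_0&=-2(\alpha+r\sigma)\Phi_0-2r\sigma N-2p\kappa+2\sigma^2(r-\alpha+r\sigma),\\
\tfrac{d}{dt}(\sigma^2p)&=2\Phi_0-5\sigma N+\sigma^2(3+2\sigma+\kappa-d\,p),\\
\tfrac{d}{dt}(\sigma^2\kappa)&=-2p\kappa+\sigma^2(i^\top J^2x-d\,\kappa).
\end{aligned}
$$
Since $\Phi=\Phi_0-\sigma^2\kappa-\frac25r\sigma^2p$, we obtain
$$
\dot\Phi=-(2\alpha+\tfrac45r+2r\sigma)\Phi+\sigma^2\Xi,
$$
$$
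\Xi=\tfrac25(2r-5\alpha)+(\tfrac65r-\alpha)\psi-i^\top PJx+3r\sigma(\tfrac25+\psi).
$$
Let $\ell=\|P\|\sqrt{W(1+2\sqrt W)}$. Then $|\psi|\le\ell$ and $|i^\top PJx|\le\|J\|\ell$. Condition (5) gives $\ell<2/5$ and $\Xi\ge0$. Consequently,
$$
2\sigma N\ge\Phi\ge\Phi|_{t=0}\,e^{-Ct},
$$
so $\sigma$ cannot vanish in finite time. Lemma 1 gives convergence to $\mathcal S_0$. ∎

**Remark 1.** These states need not be close to $\mathcal S$. Indeed, $\Phi=N^2(1-|w|^2)-\sigma^2\psi$. For fixed $J$ and $2r>5\alpha$, any pair $(x,\sqrt L\,i)$ with $|w|<1$ satisfies the hypotheses once $L$ is small enough.

### B. General Balanced Loads

Our main result shows that the constant $5/2$ is exact, and that it does not depend on $n$, $J$, $L$, or $G$.

**Theorem 1.** *Consider the isotropic source and balanced load (2), with $n\ge2$. Almost every trajectory reaches $\mathcal S$ if and only if $2r<5\alpha$. More precisely:*

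*(i) Every trajectory that neither reaches $\mathcal S$ nor converges to the origin runs away. It satisfies $|i|\sim ae^{-\alpha t}$ for some $a>0$, and $\liminf L|i||\dot x|\ge\frac12$. If $2r\ne5\alpha$, then*
$$
w\to0,\qquad \sigma\sim La^2e^{-2\alpha t},\qquad |\dot x|\sim\frac{e^{\alpha t}}{La}.
$$

*(ii) Let $2r\ge5\alpha$ and $0<\vartheta<1$. There is $\eta_*>0$ such that every initial state with $|w|<\vartheta$ and $\eta<\eta_*$ runs away. These states form an open set whose closure contains $\mathcal S_0$.*

*(iii) If $2r<5\alpha$, the initial states that run away form a nonempty null set.*

The proof uses three lemmas. The first locates the trajectories that avoid $\mathcal S$.

**Lemma 2.** *If $\eta_0$ is small and the trajectory never reaches $\mathcal S$, then its initial state satisfies $\sigma>0$ and $|w|\le1+C\eta_0$.*

*Proof.* By (4),
$$
Z'=jZ+O(\eta_0|\sigma|),\qquad N'=O(\eta_0|\sigma|),
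$$
and $|\sigma|\le N+|Z|$. Since $\sigma$ is bounded and has constant sign, $\tau$ covers a half-line. On its first interval of length $2\pi$, Grönwall's inequality gives
$$
\sigma(\tau)=N_0+\operatorname{Re}(Z_0e^{j\tau})+O\big(\eta_0(N_0+|Z_0|)\big).
$$
The maximum is positive, so $\sigma>0$ throughout. Positivity of the minimum gives $|Z_0|-N_0<C\eta_0(N_0+|Z_0|)$, which proves the claim. ∎

The rotation $Z'\approx jZ$ is neutral, so higher-order terms decide the outcome. To track them, we use two ideals of smooth complex-valued functions on $\{g>0\}$:

- $\mathfrak a$ is generated by $\sigma$ and the entries of $i$ and $z$.
- $\mathfrak b\subset\mathfrak a$ is generated by $\sigma$, $p$, and all products of two entries of $i$.

Where $|w|\le2$ and $\eta$ is small, an element of $\mathfrak a^k\mathfrak b^l$ is $O(\eta^kW^l)$. We write $\equiv$ for equality modulo $\mathfrak{ab}^2$.

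**Lemma 3.** *There is a real function $\Lambda\in W+\mathfrak{ab}$ with $\Lambda'\equiv-2\alpha W^2$. For each $k\ge1$, there is $\zeta_k\in Z+\mathfrak{ab}$ such that*
$$
\zeta_k'=(\lambda+a_k)\zeta_k+b_k\bar\zeta_k+e_k,\qquad
\lambda=j(\sqrt g+3W)+(\tfrac\alpha2-r)W, \tag{6}
$$
*where $a_k,b_k\in\mathfrak{ab}$ and $e_k\in\mathfrak a^k\mathfrak b^2$.*

*Proof.* Differentiation, using $x^\top Jx=i^\top Ji=0$, shows that
$$
g-1,\ m\in\mathfrak a,\qquad g'-m,\ m',\ m^2,\ W'\in\mathfrak{ab}.
$$
Take $\Lambda=g^2W+2gmp+2\alpha Wp$. By (4),
$$
\Lambda'\equiv(2gmW-2g^2\sigma m-2\alpha\sigma W)+2gm(g\sigma-W)+2\alpha W(\sigma-W)=-2\alpha W^2.
$$

*The case $k=1$.* Set $\xi=g\sigma-W$ and $\chi=gp-3m\sigma$. Again by (4),
$$
\xi'\equiv-\chi-r\sigma^2+2\alpha\sigma W,\qquad
\chi'\equiv g\xi+\frac{4m}{g}\chi+3\sigma^2-\alpha\sigma p.
$$
Hence $\zeta=g^{-7/4}\xi+jg^{-9/4}\chi$ belongs to $Z+\mathfrak{ab}$ and satisfies
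$$
\zeta'-j\sqrt g\,\zeta\equiv-\frac{7m}{4g}\bar\zeta+(3j-r)\sigma^2+2\alpha\sigma W-j\alpha\sigma p. \tag{7}
$$
In the last three terms we may substitute $W+(\zeta+\bar\zeta)/2$ for $\sigma$ and $(\zeta-\bar\zeta)/2$ for $jp$. The resulting coefficient of $W\zeta$ is $3j-r+\alpha/2$.

Every other term $T$ on the right of (7) is a constant multiple of one of
$$
m\bar\zeta/g,\quad W^2,\quad W\bar\zeta,\quad \zeta^2,\quad \zeta\bar\zeta,\quad \bar\zeta^2.
$$
Let $d_T$ be its degree in $\zeta$ minus its degree in $\bar\zeta$. Then $d_T\ne1$, $T\in\mathfrak{ab}$, $T'\equiv j\sqrt g\,d_TT$, and $g'T\equiv0$. Therefore
$$
\zeta_1=\zeta+\sum_T\frac{T}{j\sqrt g\,(1-d_T)}
$$
satisfies $\zeta_1'\equiv\lambda\zeta_1$.

*From $k$ to $k+1$.* Put $q=i-px$. The terms $\sigma x$ cancel in $q'=i'-p'x-px'$, so the entries of $q'$ lie in $\mathfrak a^2\cap\mathfrak b$. The entries of $z'$ lie in $\mathfrak a^2$, and $f'\in\mathfrak a$ for every smooth $f$.

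Modulo $\mathfrak a^2$, the generators of $\mathfrak a$ are combinations of $\zeta_k,\bar\zeta_k$, and entries of $(q,z)$. Modulo $\mathfrak{ab}$, those of $\mathfrak b$ are combinations of $\zeta_k,\bar\zeta_k$, and products of two entries of $q$. Substitution yields
$$
e_k=h+a\zeta_k+b\bar\zeta_k+\tilde e,\qquad a,b\in\mathfrak{ab},\quad\tilde e\in\mathfrak a^{k+1}\mathfrak b^2.
$$
Here each term of $h$ is a smooth function times $k$ entries of $(q,z)$ and four further entries of $q$. Thus $h\in\mathfrak a^k\mathfrak b^2$ and $h'\in\mathfrak a^{k+1}\mathfrak b^2$. Since $1+j\lambda\in\mathfrak a$, the function $\zeta_{k+1}=\zeta_k-jh$ satisfies (6) with index $k+1$. ∎

Now introduce $w_k=\zeta_k/\Lambda$, a new time $\theta$ with $\dot\theta=W/\sigma$ and $\theta(0)=0$, and the exponent
$$
\mu=\tfrac52\alpha-r.
$$

**Lemma 4.** *Let $\eta_0$ be small. As long as $\sigma>0$ and $|w|\le2$, we have $\eta\le C\eta_0e^{-c\theta}$, $w_k=w+O(\eta)$, and, for almost every $\theta$,*
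$$
\frac{d|w_k|}{d\theta}=(\mu+O(\eta))|w_k|+O(\eta^k). \tag{8}
$$
*Moreover, $t-\theta$ and $\ln(\Lambda/\Lambda(0))+2\alpha\theta$ are $O(\eta_0)$, and they converge if the conditions hold forever. The rate $c$ is independent of $k$ and of the trajectory.*

*Proof.* In this region, $W/N$ and $\Lambda/N$ are $1+O(\eta)$. Lemma 3 and (4) give
$$
\frac{d\ln\Lambda}{d\theta}=-2\alpha+O(\eta),\qquad
\frac{d(t-p)}{d\theta}=\frac{\sigma-p'}{W}=1+O(\eta). \tag{9}
$$
Since $\eta\le C\eta_0$ is small, $W\le C\eta_0^2e^{-\alpha\theta}$ and $\theta/2-1\le t\le2\theta+1$. Thus $\sigma$ and $i$ decay exponentially in both times. So does $z$, because $A_z$ is Hurwitz. This proves the bound on $\eta$ and makes the errors in (9) integrable. Finally, (6) and (9) give (8), since $(\alpha/2-r)+2\alpha=\mu$. ∎

*Proof of Theorem 1.* (i): By Lemmas 1 and 2, Lemma 4 applies from some time onward, and $\limsup|w|\le1$. Hence $N\sim a^2e^{-2\alpha t}$ with $a>0$. Also,
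$$
\sigma=N(1+\operatorname{Re}w),\qquad |\dot x|=|i|/\sigma+O(1).
$$
All claims follow once we show that $w\to0$ for $\mu\ne0$.

For $\mu<0$, this is immediate from (8). For $\mu>0$, eventually
$$
\frac{d|w_k|}{d\theta}\ge\frac\mu2|w_k|-Ce^{-ck\theta}.
$$
Multiply by $e^{-\mu\theta/2}$ and integrate to infinity. Since $w_k$ is bounded, we get $|w_k|\le Ce^{-ck\theta}$. For later use, note that $\Lambda\to0$ then gives
$$
|\zeta_k(t)|\le e^{-ckt}\quad\text{for each $k$ and all sufficiently large $t$.} \tag{10}
$$

(ii): Suppose $|w(0)|<\vartheta$. While $|w|\le(1+\vartheta)/2$, equation (8) with $\mu\le0$ gives $d|w_1|/d\theta\le C\eta$. Thus $|w|\le\vartheta+C\eta_0$. For small $\eta_0$, this is strictly below $(1+\vartheta)/2$, so the bound persists. By Lemma 4,
$$
\sigma\ge\tfrac12(1-\vartheta)N\ge cN(0)e^{-2\alpha t}.
$$
The trajectory never reaches $\mathcal S$, and (i) applies.

To exhibit such states, choose orthonormal vectors $\mathbf e_1,\mathbf e_2$, a small $N>0$, and $|w|<1$. Set $\sigma+jp=N(1+w)$ and
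$$
x=\sqrt{1+2\sigma}\,\mathbf e_1,\qquad
i=\frac p{|x|}\mathbf e_1+\sqrt{N-\frac{p^2}{|x|^2}}\,\mathbf e_2,\qquad z=0. \tag{11}
$$
As $N\to0$, these states tend to $(\mathbf e_1,0,0)$, an arbitrary point of $\mathcal S_0$.

(iii), *existence:* Consider the disc of states (11) with $|w|\le\frac14$ and a fixed, small $N$. By Lemma 4, as long as $|w_1|\le\frac12$, we have $|w|<\frac23$ and the trajectory cannot reach $\mathcal S$. By (8), $|w_1|$ has positive derivative when $\frac15\le|w_1|\le\frac12$.

Suppose that every trajectory from the disc attains $|w_1|=\frac12$. The first crossing is transversal, so the value of $w_1$ there defines a continuous map from the disc to a circle. From the boundary of the disc, $w_1$ starts close to $w$ and stays nonzero until the crossing. The boundary map therefore has degree one, which is impossible. Hence some trajectory never crosses, and it runs away by (i).

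(iii), *measure zero:* Let $f$ be the vector field of (2) and $\varphi_t$ its flow. On $\{\sigma>0\}$, let $\nu$ be the measure with density $\sigma$. Direct calculation gives
$$
\operatorname{div}(\sigma f)=\sigma\,(\operatorname{tr}A_z-n\alpha-2r|x|^2-nr\sigma)\ge-D\sigma
$$
where $\eta\le1$, for a constant $D$. Fix $k$ with $2ck>D$, where $c$ is the rate in (10).

On $\mathcal S_0$, the differential of $\zeta_k$ is $x^\top dx+jx^\top di$, which has real rank two. Hence, on a sufficiently small set $U=\{\sigma>0,\ \eta\le\eta_1\}$ with $\eta_1\le1$,
$$
\nu(U\cap\{|\zeta_k|\le\delta\})\le C\delta^2 .
$$
For $T\in\mathbb N$, let $\mathcal E_T$ consist of the initial states whose trajectories lie in $U\cap\{|\zeta_k|\le e^{-ckt}\}$ for all $t\ge T$. Liouville's formula yields
$$
\nu(\varphi_T\mathcal E_T)\le e^{D(t-T)}\nu(\varphi_t\mathcal E_T)\le Ce^{(D-2ck)t}\longrightarrow0.
$$
Since $\varphi_T$ is a diffeomorphism onto its image, $\mathcal E_T$ is null. By (10), these countably many sets cover all runaway initial states.

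The equivalence stated in the theorem now follows from (i)–(iii) and Lemma 1. ∎

**Remark 2.** The dimension and strict properness assumptions are both needed. For $n=1$, we have $p^2=|x|^2N$, which contradicts Lemma 2 near $\mathcal S_0$. A conductance $\kappa_0>0$ in parallel with the load subtracts $\kappa_0|x|^2$ from (3). As in [1], trajectories with $\sigma>0$ then reach $\mathcal S$ by time $E(0)/\kappa_0$.

## IV. Persistence of the Runaway

We now ask whether the failure disappears when the symmetry is broken or the singularity is regularized.

### A. Unbalanced Loads

**Theorem 2.** *Let $n\ge2$, and fix constant matrices $Q\succ0$, $\bar J=-\bar J^\top$, and an invertible $\bar B$. Connect (SpH) to the load*
$$
\mathsf L\,\frac{di}{dt}=y-\mathsf Ri,\qquad u=-i,\qquad \mathsf L,\mathsf R\succ0.
$$
*There is $r_*$ such that, for every constant $R\succeq r_*I$, a nonempty open set of initial states runs away, with $|\dot x|$ growing exponentially.*

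*Proof.* Use $Q^{1/2}x$ and $Q^{1/2}\bar Bi$ as variables, and rename $Q^{1/2}RQ^{1/2}$ as $R$. The closed loop becomes
$$
x'=\sigma Jx-\sigma^2Rx-i,\qquad i'=\sigma(\Gamma x-Fi),
$$
where $J=-J^\top$, $\Gamma\succ0$, and $F$ do not depend on $R$. For this proof, put $N=|i|^2$, $p=x^\top i$, and
$$
\varrho=x^\top Rx,\quad m=i^\top\Gamma x,\quad
g=x^\top\Gamma x-x^\top Fi+i^\top Jx,\quad\xi=g\sigma-N.
$$
We work in the region
$$
N>0,\qquad|\xi|\le N/2,\qquad|p|\le N,\qquad(1+\|R\|)(|\sigma|+|i|)\le\epsilon_0, \tag{12}
$$
with $\epsilon_0$ small. There, $g\asymp1$ and $\sigma\asymp N$. *Until the last paragraph, all constants are independent of $R$.* Differentiation gives
$$
\sigma'=-p-\varrho\sigma^2,\qquad p'=\xi+O(N^2),\qquad N'=2\sigma m+O(N^2),
$$
$$
g'=-2m+O(N),\qquad m'=O(N),\qquad\varrho'=O(1).
$$
Both $m$ and $\varrho\sigma$ are $O(\sqrt N)$.

Set $\chi=4m\sigma-g\sigma'$, so that $\sigma'=-\chi/g+O(N^{3/2})$. Using $\sigma''=-\xi-2\varrho\sigma\sigma'+O(N^2)$, we find
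$$
\xi'=-\chi+O(N^2),\qquad
\chi'=g\xi-\Big(\frac{6m}g+2\varrho\sigma\Big)\chi+O(N^2).
$$
Thus $\zeta=g^{-5/4}\xi+jg^{-7/4}\chi$ satisfies
$$
\zeta'=(j\sqrt g-\varrho\sigma)\zeta+\beta\bar\zeta+O(N^2),\qquad
\beta=\frac{5m}{2g}+\varrho\sigma.
$$
Here $\beta=O(\sqrt N)$ and $\beta'=O(N+\varrho|\zeta|)$. For $\tilde\zeta=\zeta+\beta\bar\zeta/(2j\sqrt g)$, it follows that
$$
\tilde\zeta'=(j\sqrt g-\varrho\sigma)\tilde\zeta+O(N^2+\varrho|\tilde\zeta|^2).
$$
The function $\Lambda=gN-2mp$ has $\Lambda\asymp N$ and $\Lambda'=O(N^2)$. Hence $\tilde w=\tilde\zeta/\Lambda$ obeys
$$
|\tilde w|'\le N\big(-c\varrho|\tilde w|+C\varrho|\tilde w|^2+C\big).
$$

Choose $\delta\le c/(2C)$ and $\epsilon_0$ so small that, within (12), $|\tilde w|\le\delta$ implies $|\xi|,|p|\le N/4$. Suppose $\lambda_{\min}(R)>2C/(c\delta)$. Since $|x|\ge1$, we then have $|\tilde w|'<0$ whenever $|\tilde w|=\delta$.

Take initial states in the interior of (12) with $|\tilde w|<\delta$ and small total energy $E$. They form an open set. It is nonempty because, for $n\ge2$, we can choose arbitrarily small $i\perp x$ with $N=g\sigma$, and then $\tilde w=O(\sqrt N)$. Decrease of $E$ preserves the last inequality of (12), so (12) and $|\tilde w|<\delta$ persist. Finally, $-\dot E\asymp E\asymp N\asymp\sigma$, with constants that may now depend on $R$. Thus $\sigma$ lies between two decaying exponentials, and $|\dot x|\asymp\sigma^{-1/2}$. ∎

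**Remark 3.** The choice of $\Lambda$ comes from geometry. To leading order, the flux $\Gamma^{-1}i$ moves at unit speed on an ellipsoid, with acceleration normal to it. This is geodesic motion, and $gN$ corresponds to the classical Joachimsthal integral.

### B. Regularized Singularities

Both approximations in [1, Sec. IV] modify the vector field only in $\mathcal M=\{|\sigma|\le1/M\}$. The following bounds apply to every modification of this kind.

**Corollary 1.** *Consider (2) with $n=2$ and $2r>5\alpha$, modified arbitrarily for $x\in\mathcal M$. Fix a runaway initial state of (2), for instance from the open set in Theorem 1(ii). Let $\phi$ be the unwrapped phase of $x$ and $t_M$ the first entry time into $\mathcal M$. As $M\to\infty$,*
$$
t_M=\frac{\ln M}{2\alpha}+O(1),\qquad
|\dot\phi(t_M^-)|\sim\sqrt{\frac ML},\qquad
|\phi(t_M)-\phi(0)|\sim\frac1\alpha\sqrt{\frac ML}.
$$

*Proof.* Until $t_M$, the solution is that of (2). If $\omega_0$ is the rotation rate of $J$, then
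$$
\dot\phi=\omega_0-\frac{\det[x\ \ i]}{\sigma|x|^2}.
$$
By Theorem 1(i), $x^\top i=o(|i|^2)$, so $|\det[x\ \ i]|\sim|i|$. Thus $\dot\phi$ eventually has constant sign, and
$$
|\dot\phi|\sim(L\sigma)^{-1/2}\sim e^{\alpha t}/(La).
$$
Integrate and use $\sigma(t_M)=1/M$. ∎

The intended phase advance $\omega_0t_M$ is only $O(\ln M)$. The source therefore slips asymptotically $\sqrt{M/L}/(2\pi\alpha)$ cycles before the regularization takes effect.

## V. Numerical Examples

Both examples use the isotropic source with $n=2$ and $J=2\pi\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

**Example 1 (Runaway from a 10% overvoltage).** Take $r=5$ and a series RL load with $L=10^{-3}$ and $\alpha=1$. The intended steady state has frequency $2\pi$ and current amplitude about $157$. Start from $x=(1.1,0)$ and $i=(0,-10)$. Then
$$
\sigma=0.105,\quad N=0.1,\quad p=0,\quad\psi\approx-0.069,\quad\Phi\approx0.0107.
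$$
The two sides of (5) are approximately $1.46$ and $2$. By Proposition 1 and Theorem 1(i), this state and all nearby states run away. The voltage amplitude tends to its reference value $1$, but the current decays like $e^{-t}$ and the frequency grows like $e^t$.

**Example 2 (A second-order load).** The load of [1, Example 3] satisfies
$$
K(s)=\frac{s+3}{s^2+4s+4},\qquad\frac1{K(s)}=s+1+\frac1{s+3}.
$$
Connect one copy to each port, so that $L=\alpha=1$. Almost every trajectory reaches $\mathcal S$ for $r<5/2$, whereas an open set runs away for $r\ge5/2$. This does not conflict with the simulation in [1], which uses a regularized source and a phase controller.

## VI. Conclusions

Finite-time arrival at the singular set does not extend from static loads to inductive ones. For isotropic sources with constant matrices and at least two ports, it fails on some runaway trajectory for every balanced, strictly proper, strictly positive real load. It survives almost everywhere exactly when $2r<5\alpha$. Along runaway trajectories the Hamiltonian tends to its minimum, yet the source delivers only finite energy. Convergence of the storage function therefore does not certify the intended steady state.

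We have not analyzed the motion after $\mathcal S$ is reached. The exact threshold for unbalanced loads also remains open.

## Usage of Generative AI

This paper was written by an AI system. No simulations were run; the numbers in Section V are evaluations of the stated formulas.
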